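# On exact encoded quantum gate generation in untruncated networks of Kerr oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether an encoded quantum gate can be generated with zero error when no oscillator level is discarded. The system is a finite network of oscillators with Kerr and cross-Kerr terms, so its drift is diagonal in the Fock basis. Each mode has its own linear drive in both quadratures, and its anharmonicity is assumed to stay away from zero. Three results are proved.

First, all encoded gates between codes of finite Fock support can be generated exactly, up to a global phase, if and only if the coupling graph is connected. The pulses are smooth, their amplitude is arbitrarily small, and their duration is finite but may be long. No genericity or non-resonance condition is needed.

Second, no integrable control steers a state of finite Fock support exactly to a coherent state or a cat state of nonzero amplitude.

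Third, for one mode and pulses of Gevrey order $1<s<2$, the states reachable from the vacuum, up to phase, are exactly those whose Fock coefficients are $O(\exp(-ck^{2/s}))$ for some $c>0$.

The examples include the cavity–transmon system of Pereira da Silva and Rouchon, with neither mode truncated.

## 1 Introduction

Control pulses for transmons and cavities are computed on models with finitely many levels. This is the case for RIGA [1] and for GRAPE [2, 3]. In [1], Pereira da Silva and Rouchon formulate the encoded gate generation problem, prove convergence results in finite dimension, and check their pulses by simulating again with more levels. They expect, on physical grounds, that the infidelity tends to zero while the upper levels remain almost empty.

This raises a basic question. A linear drive couples every Fock level to the next one, so a pulse sends some amplitude to arbitrarily high levels. Can a bounded pulse of finite duration bring all of it back?

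Pulse shaping methods such as DRAG [4] remove leakage to a finite order. The theories of universality [5] and approximate controllability [6] allow a positive error, and exact controllability in projections [7] prescribes only finitely many amplitudes. For regular control operators, exact controllability on the whole unit sphere is impossible [8, 9].

Exact results in infinite dimension are mainly of two kinds. The first uses invariant subspaces of finite dimension [10, 11]. For a Kerr oscillator, such subspaces can be created with an additional two-photon drive [12, 13]. With a linear drive alone, the scheme of [13] has a Trotter error, which is reduced by increasing the drive power.

The second kind uses an inverse mapping theorem in Sobolev spaces [14–18]. The closest result is that of Morancey and Nersesyan [16], who obtain exact gates for a particle in an interval. As in [14], their local argument requires the coupling between a fixed eigenstate and the $k$-th one to be at least $c/k^3$. For an oscillator, all but two of these couplings vanish. I know of no published exact result for a Kerr oscillator with only a linear drive, even for the transfer $|0\rangle\mapsto|1\rangle$.

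In this paper one considers $d$ modes on $\ell^2(\mathbb N^d)$, with annihilation operators $b_i$ and number operators $n_i=b_i^\dagger b_i$:

$$
\mathrm i\dot X(t)=\Big(H_0+\sum_{i=1}^d\big(z_i(t)b_i^\dagger+\overline{z_i(t)}\,b_i\big)\Big)X(t),\qquad X(0)=I, \tag{1}
$$

$$
H_0=\sum_i\Big(\nu_in_i+\frac{\alpha_i}{2}n_i(n_i-1)\Big)+\sum_{i<j}\Big(\chi_{ij}n_in_j+\frac{\chi'_{ij}}{2}n_i(n_i-1)n_j(n_j-1)\Big). \tag{2}
$$

The controls $z_i$ are complex. The parameters are real, and $\chi,\chi'$ are symmetric. The *coupling graph* has an edge $ij$ when $(\chi_{ij},\chi'_{ij})\ne(0,0)$. In the Fock state $k\in\mathbb N^d$, mode $i$ has frequency and anharmonicity

$$
\nu_i(k)=\nu_i+\sum_{j\ne i}\chi_{ij}k_j,\qquad \alpha_i(k)=\alpha_i+\sum_{j\ne i}\chi'_{ij}k_j(k_j-1).
$$

It is assumed throughout that

$$
\inf_{i,k}|\alpha_i(k)|>0. \tag{K}
$$

When $\chi'=0$, this only says that every $\alpha_i$ is nonzero. Some nonlinearity is necessary, since the harmonic oscillator is not controllable [19].

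A state is called *finite* if it has finitely many nonzero Fock coefficients. A solution is an absolutely continuous curve, lying in the domains of $H_0$ and of the $b_i$, that satisfies the equation almost everywhere. It is unique by conservation of the norm. Appendix E constructs it for integrable controls and finite initial states, and $X(t)$ is then extended by continuity.

**Problem 1** (Exact encoded gate generation). Let $E,F:\mathbb C^{\bar n}\to\ell^2(\mathbb N^d)$ be isometries. Find controls on $[0,T_f]$ such that $X(T_f)E=e^{\mathrm i\phi}F$ for some $\phi\in\mathbb R$.

**Definition 1.** A function on $\mathbb R$ is *Gevrey of order $s$* if $\|f^{(r)}\|_\infty\le C^{r+1}r!^s$ for some $C$ and all $r$. A *pulse of order $s$* on $[0,T_f]$ is such a function that vanishes outside $[0,T_f]$.

The proofs borrow several ideas:

- Linearizing around a nonzero control is the principle of Coron's return method [20]. A constant shift of the control is used in [16].
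- Quadratic corrections on shrinking time intervals were used for parabolic equations in [21]. Here there is no dissipation, and each correction uses up a small part of a Gevrey radius instead.
- The Lyapunov argument is adapted from [15, 16].

Section 2 states the results and describes the construction. Section 3 gives three examples. Section 4 assembles the gates, and Section 5 contains the conclusions. The analytic estimates are proved in the Appendices.

## 2 The main results and the correction algorithm

### 2.1 Statements

**Theorem 1.** *Assume (K). Let $1<s<2$ and $u_{\max}>0$. The following are equivalent.*

*(a) The coupling graph is connected.*

*(b) For every $\bar n$ and all isometries $E,F$ with finite columns, there is $T^*$ such that, for every $T_f\ge T^*$, Problem 1 is solved by pulses of order $s$ with $|z_i(t)|\le u_{\max}$.*

Some restriction on the codes is necessary.

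**Theorem 2.** *Assume (K). Let the controls be integrable on $[0,T_f]$ and let the initial state be finite. Let $p_{i,m}(t)$ be the probability that $n_i=m$ at time $t$. For every $\rho>0$ there is $C$ such that*

$$
p_{i,m}(t)\le C\,\frac{\rho^m}{m!}\qquad\text{for all } i,\ m \text{ and } t\in[0,T_f]. \tag{3}
$$

For a coherent state or a cat state of amplitude $\alpha\ne0$, this probability is a positive multiple of $|\alpha|^{2m}/m!$ along an arithmetic progression. Such states are therefore never reached exactly.

For one mode the reachable set can be determined. Let

$$
\mathcal S^s=\{\psi\in\ell^2(\mathbb N):\ |\psi_k|\le Ce^{-ck^{2/s}}\text{ for some }C,c>0\}.
$$

**Theorem 3.** *Let $d=1$, $\alpha_1\ne0$ and $1<s<2$. Every pulse of order $s$ maps $\mathcal S^s$ into itself. Moreover, statement (b) of Theorem 1 holds for all isometries $E,F$ with columns in $\mathcal S^s$.*

The bound $s<2$ is sharp. For $s\ge2$ the set $\mathcal S^s$ contains the coherent states, which Theorem 2 excludes.

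### 2.2 Driving one mode at a time

Fix a mode $i$ and an integer $n\ge3$, and switch off the other drives. The other occupation numbers are then conserved, and one restricts them to $\{0,\dots,n-1\}$. The pair $(\alpha_i(k)/2,\ \nu_i(k)-\alpha_i(k)/2)$ takes finitely many distinct values $(\kappa_q,\beta_q)$, with $\kappa_q\ne0$.

Take $z_i(t)=u(t)e^{\mathrm i\Delta t}$ with $u$ real, and multiply the state by $e^{-\mathrm i\Delta tn_i}$. In this rotating frame, up to a phase that does not depend on $u$, mode $i$ evolves under

$$
K_0^q+u(t)B,\qquad B=b+b^\dagger,\qquad K_0^q|k\rangle=h_k^q|k\rangle,\qquad h_k^q=\kappa_qk(k+c_q). \tag{4}
$$

Here $k\in\mathbb N$ and $c_q=(\beta_q+\Delta)/\kappa_q$. One has to control finitely many infinite *ladders*, labelled by $q$, with one common input $u$. All operators below are block diagonal in $q$, and the label is dropped from formulas that hold in each ladder.

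### 2.3 The reference system

The reference control is a small constant $u=a$. Put $K_a=K_0+aB$. For eigenvalues $\lambda_k$ and eigenvectors $\phi_k$ of $K_a$, write

$$
\omega_{kl}=\lambda_k-\lambda_l,\qquad \mu_{kl}=\langle\phi_k,B\phi_l\rangle .
$$

A *transition* is a triple $(q,k,l)$ with $k\ne l$.

**Proposition 1.** *For almost every $\Delta$ there is $a_1>0$ such that the following holds for almost every $a\in(0,a_1)$. Each $K_a^q$ has a real orthonormal eigenbasis $(\phi_k^q)_{k\in\mathbb N}$, and for some $C$:*

*(a) $C^{-1}|k^2-l^2|\le|\omega_{kl}^q|\le C|k^2-l^2|$;*

*(b) $|\mu_{kl}^q|\ge\exp(-CM\log^2M)$ for every transition;*

*(c) $|\omega_{kl}^q-\omega_{k'l'}^{q'}|\ge\exp(-CM\log^2M)$ for any two distinct transitions.*

*Here $M$ is $2$ plus the largest level index in the inequality.*

**Proof.** See Appendix B. □

Both $\Delta$ and $a$ belong to the pulse. This is why no genericity assumption on the system is needed. Fix such values with $\Delta\ne0$, all $c_q\notin\mathbb Z$, and $a\le u_{\max}/2$.

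### 2.4 The correction algorithm

Put $\sigma=1/s$ and fix $\gamma\in(1/2,\sigma)$. For $0<A\le1$, let $\mathcal H_A$ be the space with norm $\|\psi\|_A=\|e^{A|K_a|^\sigma}\psi\|$. For scalar or operator-valued functions of time, set

$$
[f]_A=\sum_{r\ge0}m_r\|f^{(r)}\|_\infty,\qquad m_r=\Big(\frac{(A/s)^r}{r!}\Big)^s,\qquad |v|_A=[v]_A+[\dot v]_A .
$$

A function $v$ is Gevrey of order $s$ if and only if $|v|_A<\infty$ for some $A>0$.

Let $u=a+v$, with $v$ supported in $[0,T]$, and let $U(T)$ be the propagator of (4). The operator $S_v=e^{\mathrm iK_aT}U(T)$ does not depend on $T$. Its part linear in $v$ has the following matrix in the basis $(\phi_k)$:

$$
(L_v)_{kl}=-\mathrm i\,\mu_{kl}\,\hat v(\omega_{kl}),\qquad \hat v(\omega)=\int v(t)e^{\mathrm i\omega t}dt. \tag{5}
$$

A *frame* is a family $Y=(Y^q)$ of isometries from finite-dimensional spaces into the ladders. One writes $\|Y\|_A^2$ for the sum of the squared $\mathcal H_A$ norms of its columns. An *eigenframe* $\Phi$ has columns $\phi_j^q$, where $j$ runs over a finite set $J_q$. Its frequency set is

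$$
\Omega=\{0\}\cup\{\pm\omega_{kj}^q:\ j\in J_q,\ k\ne j\}.
$$

**Lemma 1.** *For every interval $I$ of length $\delta\le1$ there are functions $\zeta_\omega$, $\omega\in\Omega$, supported in $I$, with $\zeta_{-\omega}=\overline{\zeta_\omega}$, such that $\hat\zeta_\omega$ equals $1$ at $\omega$ and vanishes on the rest of $\Omega$. Moreover,*

$$
|\zeta_\omega|_A\le\exp\big(C\delta^{-C}+C|\omega|^\gamma+A|\omega|^\sigma\big)\qquad(0<A\le1),
$$

*where $C$ does not depend on $I$, $\omega$ or $A$.*

**Proof.** See Appendix C. □

Let $Y_0$ be a frame close to $\Phi$ in $\mathcal H_A$. Let $I_0,I_1,\dots$ be consecutive intervals, starting at $0$, of lengths $\delta_\ell=A/(4(\ell+1)(\ell+2))$. Execute the following steps for $\ell=0,1,2,\dots$

> **BEGIN STEP $\ell$**
>
> ♯1. Set $Z=Y_\ell-\Phi$, $\ \Theta_\ell=\operatorname{Im}\operatorname{diag}(\Phi^\dagger Z)$ and $Z'=Z+\frac12\Phi Z^\dagger Z-\mathrm i\Phi\Theta_\ell$.
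>
> ♯2. For $\omega=\omega_{kj}$ with $j\in J$ and $k\ne j$, set $x_\omega=-\mathrm iZ'_{kj}/\mu_{kj}$ and $x_{-\omega}=\overline{x_\omega}$. Set $x_0=0$.
>
> ♯3. Set $v_\ell=\sum_\omega x_\omega\zeta_\omega$, using Lemma 1 on $I_\ell$.
>
> ♯4. Set $Y_{\ell+1}=S_{v_\ell}Y_\ell\,e^{-\mathrm i\Theta_\ell}$.
>
> **END STEP $\ell$**

Here $Z'_{kj}$ is the coefficient of $\phi_k$ in column $j$. Since $Y_\ell^\dagger Y_\ell=I$, the matrix $\Phi^\dagger Z'$ is skew-Hermitian with zero diagonal. Together with Proposition 1(c), this makes ♯2 consistent. Hence $v_\ell$ is real and $L_{v_\ell}\Phi=-Z'$.

**Proposition 2.** *For each $\Phi$ and $A$ there are $\varepsilon_*,C>0$ with the following property. If $\varepsilon=\|Y_0-\Phi\|_A\le\varepsilon_*$, then $v=\sum v_\ell$ and $\Theta=\sum\Theta_\ell$ converge, $v$ is supported in $[0,1]$, and*

$$
S_vY_0=\Phi e^{\mathrm i\Theta},\qquad |v|_{A/2}\le C\varepsilon,\qquad \|\Theta-\Theta_0\|\le C\varepsilon^2 .
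$$

*The diagonal matrix $\Theta$ depends continuously on $Y_0$.*

**Proof.** See Appendix C. □

Take $Y_0=\Phi e^{-\xi}$, where $\xi=(\xi^q)$ is small and skew-Hermitian with zero diagonal. Then $\Theta_0=O(\|\xi\|^2)$, and one obtains a continuous family of exact gates:

$$
S_v\Phi=\Phi\,e^{\mathrm i\Theta(\xi)}e^{\xi},\qquad \Theta(\xi)=O(\|\xi\|^2). \tag{6}
$$

### 2.5 Reaching an eigenframe

A Lyapunov function removes the smallness assumption.

**Proposition 3.** *Let $Y$ be a frame with columns in $\mathcal S^s$. There are $T$ and a real Gevrey function $u$ of order $s$, with $|u|\le u_{\max}$, $u=0$ for $t\le0$ and $u=a$ for $t\ge T$, such that $U(T)Y=\Phi D$. Here $\Phi$ is some eigenframe and $D$ is a diagonal unitary matrix.*

**Proof.** See Appendix D. □

The operators in (4) are real and symmetric, so the reversed control $u(T-t)$ has propagator $U(T)^{\mathsf T}$. Since $\Phi$ is real,

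$$
U(T)^{\mathsf T}\Phi=\overline{Y}D. \tag{7}
$$

## 3 Examples

### 3.1 One transmon

Consider the Duffing model of a transmon, with nonzero anharmonicity and with both quadratures driven. By Theorem 1, every qubit gate on its two lowest levels is produced by a smooth pulse that leaves no population in any higher level. The state is not confined during the pulse. The leakage vanishes at the final time.

### 3.2 Cavity coupled to a transmon

The Hamiltonian of [1, Section 3.2], which models the experiment [3], is (1)–(2) with $d=2$ and $\chi_{12}/2\pi=2194$ kHz. In kHz,

$$
\frac{\alpha_1(k)}{2\pi}=-3.7+19\,k_2(k_2-1),\qquad \frac{\alpha_2(k)}{2\pi}=-236000+19\,k_1(k_1-1).
$$

Both have modulus at least $1$, so (K) holds.

The Hadamard gate of that example maps two finite states into a cat code. With ideal cat codewords, Theorem 2 shows that every integrable control has strictly positive infidelity. With the codewords cut at any finite level and renormalized, as in the simulations of [1], Theorem 1 gives zero infidelity for the *untruncated dynamics*. The same holds for binomial codes [22].

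Theorem 2 also supports the truncation of the dynamics used in [1]. Keep $n_c$ levels in each mode, with $n_c$ large enough to contain the initial state. By Duhamel's formula, the truncated solution differs from the projection of the true one by at most

$$
\sqrt{n_c}\,\sum_i\|z_i\|_{L^1}\sup_t\sqrt{p_{i,n_c}(t)} .
$$

For a fixed control this is $O(\rho^{n_c}/\sqrt{n_c!})$ for every $\rho>0$.

### 3.3 $N$ coupled modes

Consider a chain of $N$ Kerr oscillators with nonzero nearest-neighbour couplings $\chi_{i,i+1}$ and with $\chi'=0$. On the two lowest levels of each mode it reduces, up to local terms, to an Ising chain as in [1, Section 3.3]. By Theorem 1, every $N$-qubit gate can be generated exactly in the full model, even if the oscillators are identical.

## 4 From corrections to gates

The algorithm does not control the phases of the columns. They are recovered by a semigroup argument, of a type that goes back to [23].

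**Lemma 2.** *Let $N\ge2$ and let $\mathcal G_T\subset\mathrm{PU}(N)$, $T>0$, be nonempty sets with $\mathcal G_T\mathcal G_{T'}\subset\mathcal G_{T+T'}$. Let $\mathfrak m_1,\dots,\mathfrak m_d$ be nonzero subspaces that generate $\mathfrak{su}(N)$. Suppose that for each $i$ there is a continuous map $g_i$, from a neighbourhood of $0$ in $\mathfrak m_i$ into some $\mathcal G_{T_i}$, with*

$$
g_i(\xi)=g_i(0)\big(I+\xi+O(\|\xi\|^2)\big).
$$

*Then $\mathcal G_T=\mathrm{PU}(N)$ for all large $T$.*

**Proof.** The closure of the semigroup $\mathcal G=\bigcup_T\mathcal G_T$ is compact, hence a group. For $\xi\in\mathfrak m_i$ it contains $\lim_p\big(g_i(0)^{-1}g_i(\xi/p)\big)^p=e^\xi$. Thus $\mathcal G$ is dense.

The adjoint representation is irreducible, so there are $w_1,\dots,w_p$ with $\sum_j\mathrm{Ad}_{w_j}\mathfrak m_1=\mathfrak{su}(N)$. This condition is open. By density one may take $w_j=\eta_1g_1(0)\cdots\eta_jg_1(0)$ with $\eta_j\in\mathcal G$. The map

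$$
(\xi_1,\dots,\xi_p)\mapsto\eta_1g_1(\xi_1)\cdots\eta_pg_1(\xi_p)
$$

is continuous, takes values in a single $\mathcal G_{T_0}$, and has a surjective differential at $0$. By Brouwer's fixed point theorem its image contains a nonempty open set $O$.

Take $w\in O$. Arbitrarily high powers of $w$ come arbitrarily close to $I$, so $w^{1-r}\in O$ for some $r\ge2$. Then $O^r$ is an open neighbourhood of $I$. Since the group is compact and connected, some power of $O^r$ is the whole group. So $\mathcal G_{T^*}=\mathrm{PU}(N)$ for some $T^*$. For $T>T^*$, multiply by any element of $\mathcal G_{T-T^*}$. □

Now work on the box $(\mathbb C^n)^{\otimes d}$, with $n\ge3$. For mode $i$, let $P_{i,q}$ be the projector onto the configurations of the other modes that give ladder $q$. Let $\mathfrak m_i$ consist of the sums $\sum_q\xi^q\otimes P_{i,q}$, where each $\xi^q$ acts on mode $i$ and is skew-Hermitian with zero diagonal. The next lemma is close to the universality results of [24].

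**Lemma 3.** *If the coupling graph is connected, the Lie algebra $\mathfrak g$ generated by the $\mathfrak m_i$ is $\mathfrak{su}(n^d)$.*

**Proof.** Matrices with zero diagonal generate $\mathfrak{su}(n)$. So $\mathfrak g$ contains $\mathfrak{su}(n)\otimes P_{i,q}$ and, after summing over $q$, every one-mode algebra $\mathfrak{su}(n)$.

For a nonempty set $S$ of modes, let $V_S$ be the real span of the operators $\mathrm i\bigotimes_{j\in S}A_j$ with $A_j$ traceless and Hermitian. The $V_S$ are pairwise inequivalent irreducible representations of $\mathrm{SU}(n)^d$, and their sum is $\mathfrak{su}(n^d)$. Hence $\mathfrak g=\bigoplus_{S\in\mathcal F}V_S$ for a family $\mathcal F$ that contains the singletons.

If $ij$ is an edge, the ladder of mode $i$ changes when $k_j$ goes from $0$ to $2$. Some $P_{i,q}$ therefore acts nontrivially on mode $j$, and some $S\in\mathcal F$ contains both $i$ and $j$.

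Let $S,S'\in\mathcal F$ and $i\in S\cap S'$. Take product elements of $V_S$ and $V_{S'}$ whose factors on mode $i$ do not commute and whose other factors all equal $\operatorname{diag}(1,-1,0,\dots,0)$. The square of this matrix has nonzero scalar and traceless parts. So the commutator has a nonzero component in $V_{S''}$ whenever

$$
\{i\}\cup(S\triangle S')\subset S''\subset S\cup S'.
$$

All these sets belong to $\mathcal F$. In particular $S\cup S'\in\mathcal F$, and by connectedness the set of all modes is in $\mathcal F$. Taking both $S$ and $S'$ equal to that set gives every nonempty $S''$. □

**Proof of Theorem 1.** If the graph is disconnected, $X(T_f)$ is a tensor product across some cut. It cannot map the vacuum to a finite state that is entangled across that cut, so (b) fails.

Suppose that the graph is connected. Choose $n\ge3$ so that the box contains the columns of $E$ and $F$. Let $\mathcal G_T\subset\mathrm{PU}(n^d)$ consist of the restrictions of those propagators $X(T)$ that map the box onto itself and come from pulses of order $s$ bounded by $u_{\max}$. The zero control shows that $\mathcal G_T$ is nonempty. Concatenation gives $\mathcal G_T\mathcal G_{T'}\subset\mathcal G_{T+T'}$.

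Fix a mode $i$, and let $Y$ have columns $|0\rangle,\dots,|n-1\rangle$ in each of its ladders. Apply in succession the control of Proposition 3, the control $a+v$ of (6) for one unit of time, and the reversed control of (7). For small $\xi$ this is a pulse of order $s$, bounded by $u_{\max}$, whose duration does not depend on $\xi$. It maps $Y$ to

$$
Y\,D\,D'\,e^{\mathrm i\Theta(\xi)}e^{\xi}\,D,
$$

where the diagonal matrix $D'$ is defined by $e^{-\mathrm iK_a}\Phi=\Phi D'$.

Replace $\xi$ by $D\xi D^{-1}$. Leaving the rotating frame and restoring the phases omitted in (4) multiplies the result by a fixed diagonal matrix. This gives a map $g_i$ on $\mathfrak m_i$ as required in Lemma 2.

By Lemmas 2 and 3, $\mathcal G_{T_f}=\mathrm{PU}(n^d)$ for all large $T_f$. Some unitary on the box maps $E$ to $F$, and (b) follows. □

**Proof of Theorem 3.** The invariance of $\mathcal S^s$ is Lemma 4(b) of Appendix A.

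There is now a single ladder. By Proposition 3 one can steer $E$ to some $\Phi D$. By Proposition 3 applied to $\overline F$, and by (7), one can steer some eigenframe $\Phi'$ to $FD'$. Let $\Phi''$ be an eigenframe with at least two columns that contains all columns of $\Phi$ and $\Phi'$.

Apply Lemma 2 to the gates produced on $\Phi''$ by controls $a+v$, where $v$ is a pulse of order $s$ bounded by $u_{\max}/2$. The required family is (6). Thus $\Phi D$ can be steered to $\Phi'D'^{-1}$, up to a global phase, in every large time. Choose this time so that the total duration is a multiple of $2\pi/|\Delta|$. The rotating frame then agrees with the original one at the final time, and Problem 1 is solved for some $T_f$.

To obtain every large $T_f$, go in this way from $E$ to a frame with finite columns, and from that frame to $F$. Between the two, insert an identity gate of the required duration, which Theorem 1 provides. □

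## 5 Conclusions

In a connected Kerr network satisfying (K), infinitely many leakage levels impose no error floor on codes of finite Fock support. Weak smooth linear drives generate every encoded gate exactly. Ideal cat codes, on the contrary, cannot be entered exactly from a finite state.

The results have three limits. The proof gives no estimate of $T^*$. It uses the conservation of the undriven occupation numbers, so it does not cover the permanent exchange coupling in the first example of [1]. Finally, it shows that an exact solution exists for the untruncated model, but it does not show that RIGA converges to one.

## Appendix A. A normal form and Gevrey estimates

### A.1 Reduction to a bounded perturbation

Work in one ladder. Since $c\notin\mathbb Z$, the difference $|h_k-h_l|$ is comparable to $|k^2-l^2|$. The operator $B$ has relative bound zero with respect to $K_0$, so smooth controls have unitary propagators that preserve the domain $D(K_0)$.

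The following is a Schrieffer–Wolff transformation [25]. Put

$$
N=\sum_{k\ge1}\frac{\sqrt k}{h_k-h_{k-1}}|k\rangle\langle k-1|,\qquad G_z=zN-\bar zN^\dagger,\qquad B_z=zb^\dagger+\bar zb .
$$

Then $[K_0,G_z]=B_z$. The entries of $N$ are $O(k^{-1/2})$. So $G_z$ is bounded on $\ell^2$ and on $D(K_0)$, and $[G_z,B_z]$ is bounded on $\ell^2$. Differentiating $e^{yG_z}(K_0+yB_z)e^{-yG_z}$ in $y$ gives

$$
e^{G_z}(K_0+B_z)e^{-G_z}=K_0+R_z,\qquad R_z=\int_0^1y\,e^{yG_z}[G_z,B_z]e^{-yG_z}dy. \tag{8}
$$

If $\psi$ evolves under $K_0+B_{z(t)}$, then $e^{G_{z(t)}}\psi$ evolves under

$$
K_0+R_z+\mathrm i\int_0^1e^{yG_z}G_{\dot z}e^{-yG_z}dy. \tag{9}
$$

The perturbation in (9) is bounded, and it is an entire function of the real and imaginary parts of $z$ and $\dot z$.

For real $z=u$, (9) reads $K_0+R(u)+\mathrm i\dot uG$. Here $G=G_1$, and $R(\cdot)$ is the entire extension of $u\mapsto R_u$. The eigenvectors of $K_0+R(a)$ are $\varphi_k=e^{aG}\phi_k$. Differentiating (8) at real $z=a$ gives

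$$
\mu_{kl}=\big\langle\varphi_k,(R'(a)+\omega_{kl}G)\varphi_l\big\rangle . \tag{10}
$$

### A.2 Estimates for the propagator

**Lemma 4.** *(a) Let $0<\delta<A\le1$, and let $v$ be real, supported in some $[0,T]$, with $|v|_A<\infty$. Then $S_v$ and the matrix $(|(L_v)_{kl}|)$ are bounded on $\mathcal H_{A-\delta}$. If $|v|_A\le1$ and $v$ is supported in an interval of length one, then, as operators on $\mathcal H_{A-\delta}$,*

$$
\|S_v-I\|\le C\delta^{-2s}|v|_A,\qquad \|S_v-I-L_v\|\le C\delta^{-2s}|v|_A^2 .
$$

*(b) A complex pulse of order $s$ maps $\mathcal S^s$ into itself. A real Gevrey control of order $s$, equal to $0$ for $t\le0$ and to $a$ for $t\ge T$, maps $\mathcal S^s$ into $\bigcup_{A>0}\mathcal H_A$.*

**Proof.** Since $\binom rjm_r\le m_jm_{r-j}$, the norm $[\cdot]_A$ is submultiplicative. Put $w_A(x)=\sum_rm_r|x|^r$. With $y=A|x|^\sigma/s$ one has $w_A(x)=\sum_r(y^r/r!)^s$. Also $\sup_ry^r/r!\ge(1-\theta)e^{\theta y}$ for $0<\theta<1$. Hence

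$$
(1-A'/A)^se^{A'|x|^\sigma}\le w_A(x)\le e^{A|x|^\sigma}\qquad(0<A'<A). \tag{11}
$$

*A matrix estimate.* Let each of $(\lambda_l)$ and $(\lambda'_k)$ be the spectrum of $K_0$ or of $K_a$. Suppose that a matrix has entries bounded by $\Gamma/w_A(\lambda'_k-\lambda_l)$. Multiply them by $\exp\big((A-\delta)(|\lambda'_k|^\sigma-|\lambda_l|^\sigma)\big)$. By subadditivity of $x^\sigma$ and by (11) with $A'=A-\delta/2$, the new entries are at most

$$
\Gamma\,(2/\delta)^s\exp\big(-\tfrac\delta2|\lambda'_k-\lambda_l|^\sigma\big).
$$

A unit interval contains boundedly many eigenvalues, so the row and column sums are at most $C\Gamma\delta^{-2s}$. By Schur's test, this bounds the matrix between the weighted spaces of radius $A-\delta$.

*Part (a).* In the basis $(\varphi_k)$, the operator $S_v$ is the interaction propagator for the drift $H=K_0+R(a)$ and the perturbation

$$
W=R(a+v)-R(a)+\mathrm i\dot vG .
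$$

Its Dyson terms are

$$
S^{(p)}[W]=(-\mathrm i)^p\int_{t_1<\dots<t_p}\widetilde W(t_p)\cdots\widetilde W(t_1)\,dt,\qquad \widetilde W(t)=e^{\mathrm iHt}W(t)e^{-\mathrm iHt}.
$$

A change of variables gives

$$
S^{(p)}_{kl}[W(\cdot-\tau)]=e^{\mathrm i\tau\omega_{kl}}S^{(p)}_{kl}[W].
$$

Differentiate $r$ times at $\tau=0$. On the left, the derivatives fall only on the factors $W$. Multiply by $m_r$ and sum over $r$. If $W$ is supported in an interval of length $T$, Leibniz's rule gives

$$
w_A(\omega_{kl})\,|S^{(p)}_{kl}[W]|\le\frac{(T[W]_A)^p}{p!}. \tag{12}
$$

Since $R$ is entire, $[W]_A$ is finite. Let $W_1=vR'(a)+\mathrm i\dot vG$. For $|v|_A\le1$ one has $[W]_A\le C|v|_A$ and $[W-W_1]_A\le C|v|_A^2$. By (10), $S^{(1)}[W_1]=L_v$. All claims now follow by summing (12) and using the matrix estimate.

*Part (b).* Note that $\mathcal S^s=\bigcup_AD(e^{A|K_0|^\sigma})$. The rotating frame preserves this set and the class of pulses.

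Let $W(t)$ be the perturbation in (9), so that $[W]_A<\infty$ for some $A$. It vanishes for $t\le0$. For $t\ge T$ the Hamiltonian is a constant $H_+$, equal to $K_0$ or to $K_0+R(a)$. Let $\widehat U$ be the propagator of (9) on $[0,T]$. For $|\tau|<1$, the propagator of $K_0+W(\cdot-\tau)$ on $[-1,T+1]$ is

$$
e^{-\mathrm iH_+(1-\tau)}\,\widehat U\,e^{-\mathrm iK_0(1+\tau)} .
$$

Differentiate its Dyson series in $\tau$ as before. In the eigenbases of $H_+$ and $K_0$, with $\lambda_k^+$ the eigenvalues of $H_+$, this gives

$$
w_A(\lambda_k^+-h_l)\,|\widehat U_{kl}|\le e^{(T+2)[W]_A}.
$$

The matrix estimate applies to every radius smaller than $A$, which proves (b). □

## Appendix B. Proof of Proposition 1

Exclude the countably many $\Delta$ for which some $c_q$ is an integer.

### B.1 Analytic dependence on $a$

Let $g>0$ be the smallest gap between two levels $h_k^q$ of the same ladder. Choose $a_0$ so that $\|R(a)\|\le g/10$ in every ladder for complex $|a|\le a_0$.

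The circle of radius $g/2$ around $h_k$ then encloses exactly one eigenvalue $\lambda_k(a)$ of $K_0+R(a)$, and $|\lambda_k(a)-h_k|\le g/10$. The eigenvalue is simple. It and its Riesz projection $\Pi_k(a)$ are holomorphic on $|a|\le a_0$, and the resolvent series gives $\|\Pi_k(a)\|\le5/4$; see [26]. For real $a$, the operator $K_a$ is real and self-adjoint with compact resolvent. This gives the eigenbasis and part (a).

Define

$$
f_{kl}(a)=\langle k|\,\Pi_k(a)\big(R'(a)+\omega_{kl}(a)G\big)\Pi_l(a)\,|l\rangle .
$$

This function is holomorphic and bounded by $CM^2$ on $|a|\le a_0$. For real $a$, (10) gives $f_{kl}=\langle k|\varphi_k\rangle\mu_{kl}\langle\varphi_l|l\rangle$. So $|f_{kl}|\le|\mu_{kl}|$. With the signs chosen so that $\phi_k\to|k\rangle$ as $a\to0$, the two functions have the same first nonzero Taylor coefficient.

The differences $\omega^q_{kl}(a)-\omega^{q'}_{k'l'}(a)$ are also holomorphic and bounded by $CM^2$. The next two subsections show that each of these functions has a Taylor coefficient that is not too small.

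### B.2 The couplings

Since $B$ is tridiagonal, the Taylor coefficient of order $r$ of $\phi_l(a)$ is supported on the levels within distance $r$ of $l$. For $l\le m\le k$, the eigenvalue equation gives the leading terms

$$
\langle m|\phi_l\rangle\sim\prod_{j=l+1}^{m}\frac{a\sqrt j}{h_l-h_j},\qquad \langle m|\phi_k\rangle\sim\prod_{j=m}^{k-1}\frac{a\sqrt{j+1}}{h_k-h_j}.
$$

Let $k>l$ and $p=k-l-1$. The lowest order in $\mu_{kl}$ is $a^p$. It comes from the terms $\sqrt{m+1}\,\langle m+1|\phi_k\rangle\langle m|\phi_l\rangle$ with $l\le m<k$.

Put $x=2l+c+1$ and $y=k+l+c+1$, and write $(x)_j=x(x+1)\cdots(x+j-1)$. With $m=l+j$, the coefficient of $a^p$ is

$$
\kappa^{-p}\sqrt{\frac{k!}{l!}}\ \sum_{j=0}^p\frac{(-1)^j(y)_j}{j!\,(p-j)!\,(x)_j\,(y)_p}
=\kappa^{-p}\sqrt{\frac{k!}{l!}}\ \frac{(-1)^p(p+1)}{(x)_p\,(y)_p}. \tag{13}
$$

The equality follows from the Chu–Vandermonde identity

$$
\sum_j(-1)^j\binom pj\frac{(y)_j}{(x)_j}=\frac{(x-y)_p}{(x)_p},
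$$

because $x-y=-p-1$. The modulus of (13) is at least $M^{-CM}$.

### B.3 The frequency differences

Second-order perturbation theory gives $\lambda_k=h_k+a^2e_k+O(a^3)$, where

$$
e_k=\frac{k}{\Delta+\beta+\kappa(2k-1)}-\frac{k+1}{\Delta+\beta+\kappa(2k+1)}=\frac{1-c}{\kappa\,((2k+c)^2-1)} . \tag{14}
$$

For two distinct transitions, the coefficients of order $0$ and $2$ of the frequency difference are

$$
d_0=(k-l)\big(\kappa_q(k+l)+\beta_q+\Delta\big)-(k'-l')\big(\kappa_{q'}(k'+l')+\beta_{q'}+\Delta\big),
$$

$$
d_2=e_k^q-e_l^q-e_{k'}^{q'}+e_{l'}^{q'} .
$$

There are $O(M^3)$ pairs of transitions with a given $M$. Suppose that at most six complex numbers, independent of $\Delta$, are attached to each pair. By the Borel–Cantelli lemma, for almost every $\Delta$ there is $C$ such that $\Delta$ is at distance at least $C^{-1}M^{-5}$ from the numbers of every pair. This is applied to the roots in the first two cases below.

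*Case 1: $k-l\ne k'-l'$.* Then $d_0$ is affine in $\Delta$ with a nonzero integer slope. So $|d_0|\ge C^{-1}M^{-5}$.

*Case 2: $k-l=k'-l'$ and $\kappa_q\ne\kappa_{q'}$.* By (14),

$$
e_k=-\Delta^{-1}+\big(\kappa(4k+1)+\beta\big)\Delta^{-2}+O(\Delta^{-3})\qquad(\Delta\to\infty).
$$

Hence $d_2=P(\Delta)/Q(\Delta)$, where $Q$ is the product of the eight monic linear denominators, and $P$ has degree six and leading coefficient $4(k-l)(\kappa_q-\kappa_{q'})$. Since $|Q(\Delta)|\le CM^8$, one gets $|d_2|\ge M^{-C}$.

*Case 3: $k-l=k'-l'$ and $\kappa_q=\kappa_{q'}=\kappa$.* Then $d_0=(k-l)\big(2\kappa(k-k')+\beta_q-\beta_{q'}\big)$, and its nonzero values are bounded away from zero. If $d_0=0$, then $q\ne q'$, so $c_q\ne c_{q'}$. Moreover $2k+c_q=2k'+c_{q'}$ and $2l+c_q=2l'+c_{q'}$. By (14),

$$
d_2=\frac{c_{q'}-c_q}{\kappa}\Big(\frac1{(2k+c_q)^2-1}-\frac1{(2l+c_q)^2-1}\Big),
$$

so $|d_2|\ge C^{-1}M^{-4}$.

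### B.4 Choice of $a$

Cartan's estimate [27, Chapter I, Theorem 11] reads as follows. Let $f$ be holomorphic on $|z|\le2er$, with $f(0)=1$ and $|f|\le\Gamma$, and let $0<\eta<1$. Then, in $|z|\le r$ and outside discs whose radii sum to at most $4\eta r$,

$$
\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\Gamma .
$$

Put $a_1=a_0/12$. Each function $f$ of Section B.1 has a Taylor coefficient of order at most $M$ and modulus at least $M^{-CM}$. By Cauchy's inequality, $|f(z_0)|\ge M^{-CM}$ at some point $|z_0|\le a_1$, with a larger $C$.

Apply Cartan's estimate to $f(z_0+\cdot)/f(z_0)$, with $r=2a_1$ and $\eta=M^{-5}$. It gives $|f(a)|\ge\exp(-CM\log^2M)$ on $(0,a_1)$, outside a set of measure $O(M^{-5})$.

There are $O(M^3)$ functions for each $M$. So almost every $a$ lies in only finitely many exceptional sets and is a zero of none of the functions. Enlarging $C$ proves (b) and (c). □

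## Appendix C. Convergence of the correction algorithm

Fix $\sigma_1\in(\sigma,1)$ and a function $\zeta\ge0$ of Gevrey order $1/\sigma_1$, supported in $[0,1]$, with integral $1$. Then $|\hat\zeta(y)|\le Ce^{-|y|^{\sigma_1}/C}$ for real $y$. For $I=[t_0,t_0+\delta]$, put $\zeta^I(t)=\delta^{-1}\zeta((t-t_0)/\delta)$. One has $|\zeta^I|_A<\infty$ for every $A$.

### C.1 Proof of Lemma 1

The construction is the product and multiplier method of [28]. The set $\Omega$ is a finite union of sequences satisfying Proposition 1(a), together with $0$. So an interval of length $r\ge1$ contains at most $C\sqrt r$ of its points. Since $\gamma>1/2$,

$$
\sup_{\omega\in\Omega}\ \sum_{|\omega'-\omega|\ge1}|\omega'-\omega|^{-\gamma}<\infty .
$$

The level indices of $\omega\in\Omega$ are at most $C(1+|\omega|)^{1/2}$. By Proposition 1, the boundedly many $\omega'\in\Omega$ with $0<|\omega'-\omega|<1$ satisfy $|\omega'-\omega|\ge\exp(-C-C|\omega|^\gamma)$.

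Using $\log(1+x)\le x^\gamma/\gamma$, one finds that the entire function

$$
P_\omega(y)=\prod_{\omega'\in\Omega\setminus\{\omega\}}\Big(1-\frac y{\omega'-\omega}\Big)
$$

satisfies $|P_\omega(y)|\le\exp(C+C|\omega|^\gamma+C|y|^\gamma)$ on $\mathbb C$. Define $\zeta_\omega$ by

$$
\hat\zeta_\omega(\omega+y)=P_\omega(y)\,\widehat{\zeta^I}(y).
$$

The factor $P_\omega$ has exponential type zero, and the product is square integrable on $\mathbb R$. By the Paley–Wiener theorem, $\zeta_\omega$ is supported in $I$. The interpolation property is clear, and $\zeta_{-\omega}=\overline{\zeta_\omega}$ because $\Omega=-\Omega$.

Fourier inversion and (11) give

$$
|\zeta_\omega|_A\le\int(1+|x|)e^{A|x|^\sigma}|\hat\zeta_\omega(x)|\,dx
\le e^{C+C|\omega|^\gamma+A|\omega|^\sigma}\int e^{C|y|^\sigma-|\delta y|^{\sigma_1}/C}dy .
$$

Since $\sigma_1>\sigma$, Young's inequality bounds the last integral by $\exp(C\delta^{-C})$. □

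### C.2 Proof of Proposition 2

Put $A_0=A$ and $A_{\ell+1}=A_\ell-2\delta_\ell$, so that $A_\ell\ge A/2$. Let $\varepsilon_\ell=\|Y_\ell-\Phi\|_{A_\ell}$, and suppose $\varepsilon_\ell\le1$. By Proposition 1(a) and (b),

$$
|x_\omega|\le C\varepsilon_\ell\exp\big(C|\omega|^\gamma-A_\ell|\omega|^\sigma\big).
$$

Lemma 1 and the inequality $\gamma<\sigma$ give

$$
|v_\ell|_{A_\ell-\delta_\ell}\le C\varepsilon_\ell\,e^{C\delta_\ell^{-C}}\sum_\omega e^{C|\omega|^\gamma-\delta_\ell|\omega|^\sigma}\le e^{C'\delta_\ell^{-C'}}\varepsilon_\ell . \tag{15}
$$

Since $L_{v_\ell}\Phi=-Z'$,

$$
S_{v_\ell}Y_\ell-\Phi e^{\mathrm i\Theta_\ell}=(S_{v_\ell}-I-L_{v_\ell})\Phi+(S_{v_\ell}-I)Z-\tfrac12\Phi Z^\dagger Z+\Phi\big(I+\mathrm i\Theta_\ell-e^{\mathrm i\Theta_\ell}\big).
$$

Every term on the right is quadratic. By (15) and Lemma 4(a), there is $C$ such that, with $\Lambda_\ell=\exp(C(\ell+1)^C)$,

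$$
\Lambda_\ell\varepsilon_\ell\le1\quad\Longrightarrow\quad |v_\ell|_{A/2}\le\Lambda_\ell\varepsilon_\ell\quad\text{and}\quad\varepsilon_{\ell+1}\le\Lambda_\ell\varepsilon_\ell^2 .
$$

The products $Q_\ell=\prod_{j\ge\ell}\Lambda_j^{2^{\ell-j-1}}$ are finite. They satisfy $Q_\ell\ge\Lambda_\ell$ and $Q_\ell^2=\Lambda_\ell Q_{\ell+1}$. Take $\varepsilon_*=1/(2Q_0)$. By induction,

$$
\Lambda_\ell\varepsilon_\ell\le Q_\ell\varepsilon_\ell\le(Q_0\varepsilon)^{2^\ell}.
$$

Since $\|\Theta_\ell\|\le\varepsilon_\ell$, summation gives the stated bounds on $v$ and $\Theta$.

The intervals are consecutive, so

$$
S_{v_0+\dots+v_{\ell-1}}Y_0=Y_\ell\,e^{\mathrm i(\Theta_0+\dots+\Theta_{\ell-1})}.
$$

By (9), the map $v\mapsto S_v$ is continuous from $C^1[0,1]$ to the bounded operators on $\ell^2$. Letting $\ell\to\infty$ gives $S_vY_0=\Phi e^{\mathrm i\Theta}$.

For continuity, note that the series in ♯3 converges in $C^1$, uniformly over $\|Y_0-\Phi\|_A\le\varepsilon_*$. Each coefficient is continuous in $Y_\ell$ for the $\ell^2$ norm. By induction, $v_\ell$, $Y_{\ell+1}$ and $\Theta_\ell$ are continuous in $Y_0$. Finally, $\sum\Theta_\ell$ converges uniformly. □

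## Appendix D. Proof of Proposition 3

First apply the ramp $u(t)=a\int_0^t\zeta$. By Lemma 4(b), it takes $Y$ to a frame $Y'$ with columns in $\mathcal H_A$, for some $A\le1/2$.

Call a real pulse $v$ *admissible* if $|v|_1<\infty$ and $\|v\|_\infty\le u_{\max}/2$. Let $\mathcal K$ be the closure, in $\mathcal H_{A/2}$, of the frames reached from $Y'$ by controls $a+v$ with $v$ admissible and of any duration. By Lemma 4(a), these controls map $\mathcal K$ into itself.

Choose pairwise distinct weights $\theta_k^q$ between $e^{2A|\lambda_k^q|^\sigma}$ and $2e^{2A|\lambda_k^q|^\sigma}$. For a frame with columns $y_1^q,y_2^q,\dots$, define

$$
\varrho^q=\sum_j j\,y_j^q(y_j^q)^\dagger,\qquad \mathcal V=\sum_{q,k}\theta_k^q\,\varrho^q_{kk},
$$

where matrix elements are taken in the bases $(\phi_k^q)$. The Lyapunov function $\mathcal V$ is comparable to $\|\cdot\|_A^2$. On $\mathcal H_{A/2}$ it is lower semicontinuous and has compact sublevel sets. It therefore attains a finite minimum on $\mathcal K$, at a frame $Y_*$.

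Let $I=[t,t+\delta]$ with $t\ge0$ and $\delta\le1$. The pulse $\epsilon\zeta^I$ is admissible for small real $\epsilon$, and $\mathcal V$ is invariant under the evolution generated by $K_a$. Hence $\epsilon\mapsto\mathcal V(S_{\epsilon\zeta^I}Y_*)$ has a minimum at $0$. By Lemma 4(a) it is differentiable there, and

$$
\sum_{q}\sum_{k\ne l}(\theta_k^q-\theta_l^q)\,\mu_{kl}^q\,\varrho_{lk}^q\,\hat\zeta(\delta\omega_{kl}^q)\,e^{\mathrm i\omega_{kl}^qt}=0\qquad(t\ge0).
$$

The series converges absolutely, again by Lemma 4(a). Its frequencies are distinct by Proposition 1(c). Multiplying by $e^{-\mathrm i\omega^q_{kl}t}$ and averaging over $t\ge0$ shows that every coefficient vanishes.

For a given transition, $\mu^q_{kl}\ne0$, and $\hat\zeta(\delta\omega^q_{kl})\ne0$ when $\delta$ is small. Thus every $\varrho^q$ is diagonal. Its nonzero eigenvalues are simple, and their eigenvectors are the columns of $Y_*^q$. It follows that $Y_*=\Phi D_0$ for an eigenframe $\Phi$ and a diagonal unitary $D_0$.

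By the definition of $\mathcal K$, one can reach a frame $Y''$ with $\|Y''D_0^{-1}-\Phi\|_{A/2}$ as small as desired. Proposition 2 then steers $Y''$ exactly to some $\Phi D$, with a correction bounded by $u_{\max}/2$. □

## Appendix E. Proof of Theorem 2

The proof uses a scale of Banach spaces, in the manner of Ovsyannikov [29]. Take $i=1$ and fix $\rho>0$. Write $k=(m,k')$ and $|k'|=k_2+\dots+k_d$. The frequency of the step from $(m-1,k')$ to $(m,k')$ is

$$
f(k)=\nu_1(k)+\alpha_1(k)(m-1).
$$

By (K) there is $C_1$ such that $|f(k)|\ge\frac12|\alpha_1(k)|m$ whenever $m\ge C_1(1+|k'|)$. Split $b_1^\dagger=b_{\rm hi}^\dagger+b_{\rm lo}^\dagger$, where $b_{\rm hi}^\dagger$ contains the steps that end in this region. Let $N$ be $b_{\rm hi}^\dagger$ with each entry divided by $f(k)$, and put $G_z=zN-\bar zN^\dagger$. Then $[H_0,N]=b_{\rm hi}^\dagger$, so (8) and (9) hold with $H_0$ and $b_{\rm hi}$ in place of $K_0$ and $b$.

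Let $\theta>0$ be a parameter to be chosen. For $0\le x\le1$, let $\mathcal B_x$ be the space with norm

$$
\|\psi\|_x=\sum_k\sqrt{m!}\ \big(\rho(1+x)\big)^{-m}\,e^{(1+\theta(1-x))|k'|}\,|\psi_k| .
$$

These norms decrease with $x$ and are preserved by $e^{-\mathrm iH_0t}$. Operator norms are suprema of weighted column sums. In the following estimates $x<x'$, and only constants written $C_\theta$ depend on $\theta$.

1. The operators $b_{\rm hi}$, $b_{\rm lo}$, $N$ and $N^\dagger$ have norm at most $C$ on every $\mathcal B_x$. For $N$, the weighted entries are at most $m/(\rho|f(k)|)$.

2. The commutators of $N$ or $N^\dagger$ with $b_{\rm hi}$ or $b_{\rm hi}^\dagger$ have norm at most $C$. For $b_{\rm hi}$ this follows from item 1. The products of $N^\dagger$ and $b^\dagger_{\rm hi}$ are diagonal, with nonzero entries of the form $m/f(k)$. The nonzero weighted entries of $[N,b_{\rm hi}^\dagger]$ are at most
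$$
\frac{m(m+1)}{\rho^2}\Big|\frac1{f(m+1,k')}-\frac1{f(m,k')}\Big|\le\frac{4}{\rho^2|\alpha_1(k)|}.
$$

3. One has $\|b_{\rm hi}^\dagger\psi\|_{x'}\le\|\psi\|_x/(\rho(x'-x))$, because $(1+x')^m\ge m(1+x)^{m-1}(x'-x)$.

4. Let $P$ be $b_{\rm lo}^\dagger$, or $b_j$ or $b_j^\dagger$ with $j\ge2$. In the first case its weighted entries are at most $C(1+|k'|)$. In the other cases they are at most $e^{1+\theta}\sqrt{1+|k'|}\le|k'|+C_\theta$. Since $re^{-\theta(x'-x)r}\le1/(\theta(x'-x))$ for $r\ge0$,
$$
\|P\psi\|_{x'}\le\Big(\frac{C}{\theta(x'-x)}+C_\theta\Big)\|\psi\|_x .
$$

Choose $y\in C_c^\infty(0,T_f)$ with $\|z_1-y\|_{L^1}\le\rho/10$, and transform the state by $e^{G_{y(t)}}$. The new Hamiltonian is $H_0+\mathcal A(t)$. Here $\mathcal A$ is the sum of the perturbation in (9), taken at $z=y$, and of the conjugate by $e^{G_y}$ of

$$
(z_1-y)b_{\rm hi}^\dagger+z_1b_{\rm lo}^\dagger+\sum_{j\ge2}z_jb_j^\dagger+\text{adjoint}.
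$$

By items 1 and 2, the operators $e^{\pm G_y}$, the perturbation in (9), and $e^{G_y}b_{\rm hi}^\dagger e^{-G_y}-b_{\rm hi}^\dagger$ are bounded on all $\mathcal B_x$, uniformly in $t$ and $\theta$. Items 3 and 4 then give

$$
\|\mathcal A(t)\psi\|_{x'}\le\Big(M_1(t)+\frac{M_2(t)}{x'-x}\Big)\|\psi\|_x,\qquad M_2=\frac{|z_1-y|}{\rho}+\frac C\theta\sum_j|z_j|,
$$

with $M_1$ integrable. The constant $C$ depends on $\rho$ and $y$ but not on $\theta$. Choose $\theta$ so large that $\|M_2\|_{L^1}\le1/5$.

In the $p$-th term of the Dyson series, let each factor $\mathcal A$ increase $x$ by $1/p$. The norm of this term from $\mathcal B_0$ to $\mathcal B_1$ is at most

$$
\frac{\big(\|M_1\|_{L^1}+p/5\big)^p}{p!}.
$$

Its $p$-th root tends to $e/5<1$. A finite initial state belongs to $\mathcal B_0$, so the series converges in $\mathcal B_1$, uniformly in $t$.

Every polynomial in the $b_j$ and $b_j^\dagger$ maps $\mathcal B_1$ boundedly into $\ell^2$. The sum is therefore a solution of the transformed equation. Multiplying by $e^{-G_y}$ gives the solution $\psi(t)$ of the original equation, and $\sup_t\|\psi(t)\|_1<\infty$. By uniqueness, $\psi$ does not depend on $\rho$ or on the chosen mode. Finally,

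$$
\sqrt{p_{1,m}(t)}\le\sum_{k'}|\psi_{(m,k')}(t)|\le C\,\frac{(2\rho)^m}{\sqrt{m!}} .
$$

Since $\rho$ is arbitrary, this proves (3). □
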